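\documentclass[10pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ndist}[3]{\mathcal{N}\br{#1\mid #2,#3}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\overleftarrow{\mu}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Err}{Err}

\title{A Second-Order Spread Objective and the Exact Order Barrier\\ for Learning Flow Maps by Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

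\begin{document}
\maketitle

\begin{abstract}
Flow matching trains a deterministic generator with a loss whose terms each involve one data point and one network evaluation. Its optimum is an Euler step, which is only first-order accurate. We determine how accurate a step can be learned in this way. A Hellinger version of the spread objective, with a slightly reduced input noise, has the implicit midpoint step as its exact optimum. For every bounded data distribution, the resulting $T$-step generator has Wasserstein error $\tilde O(K^2/T^2)$, where $K$ is the smaller of the dimension $d$ and the logarithm of the number of training points. We then prove a matching barrier. For $d\ge2$, a network with $k\ge d$ outputs can learn the flow map to order $2\lfloor k/d\rfloor$ and no higher, whatever smooth, well-posed loss of this form is used, and even if gradients are stopped. In particular, the Hellinger objective has optimal order. No finite number of outputs gives the exact flow map, at any step size, except in dimension one.
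\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,liu} and DDIM \citep{ddim} produce a sample by applying a chain of deterministic maps to Gaussian noise. They are trained by plain regression: each term of the loss involves one data point, one noisy input and one evaluation of the network. The price is paid at sampling time, since the optimal step is an Euler step of the probability flow and many such steps are needed. Few-step models instead aim at the flow map itself \citep{consistency,boffi,meanflow}. They give up plain regression, and use a teacher, derivatives of the network, or evaluations of it at several inputs. The resulting training can be unstable \citep{nath}.

\citet{source} recently derived a variational objective directly for the discrete-time deterministic chain, by applying a spread KL divergence to each step. Its optimum is again the Euler step, and they show that the sampler recovers a finite training set as the number of steps grows. A discrete-time objective, however, knows the size of the step that will be taken, so it need not share its optimum with flow matching. This raises two questions. Can a per-step objective learn a better step than Euler's? If so, can it learn the exact one?

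We answer both. First, we replace the KL divergence by the Hellinger distance and move a specific fraction of the noise variance from the input to the spread. The optimum of this objective is exactly the implicit midpoint step (Lemma~\ref{lem:optimum}). The implicit equation is solved by training, so sampling still costs one network evaluation per step. The generator converges at rate $T^{-2}$, up to logarithms, with no smoothness or separation assumption on the data (Theorem~\ref{thm:conv}).

Second, we find the limit of this approach. Allow any smooth, well-posed loss of the above form, stopped gradients, and a network with $k$ outputs followed by any fixed read-out. For $d\ge2$, the best order to which the flow map can be learned is exactly $2\lfloor k/d\rfloor$ (Theorem~\ref{thm:barrier}). The usual network with $d$ outputs can therefore reach order two but not order three. Third, no finite $k$ gives the exact flow map for a step of any size, although a convex loss does so when $d=1$ (Theorem~\ref{thm:exact}). Methods that learn exact flow maps must therefore go beyond plain regression.

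\section{Background}

\subsection{Degenerate Diffusion}
Throughout, the data distribution $q(x_0)$ on $\R^d$ has compact support of diameter $R>0$. We write $\av{\cdot}$ for expectation and $\varphi$ for the standard Gaussian density. Given a schedule $0=\lambda_0<\dots<\lambda_T=1$, the forward process is $x_t=(1-\lambda_t)x_0+\lambda_t\epsilon$, with one noise sample $\epsilon\sim\varphi$ for all $t$. Then $x_{t-1}$ is a function of $(x_t,x_0)$, namely
\begin{equation}
 \bmu_{t-1}(x_t,x_0)=\frac{\lambda_{t-1}}{\lambda_t}x_t+\br{1-\frac{\lambda_{t-1}}{\lambda_t}}x_0 .
\end{equation}
The sampler draws $\hat x_T\sim\varphi$ and sets $\hat x_{t-1}=\mu_\theta(\hat x_t)$, where the dependence of $\mu_\theta$ on $t$ is left implicit.

The point masses at $\bmu_{t-1}$ and $\mu_\theta$ can be compared by a spread divergence \citep{spread}, which first convolves both with a Gaussian of variance $\sigma_t^2$. With the KL divergence, this gives the per-step objective of \citet{source},
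\begin{equation}
 L^{\rm KL}_t(\theta)=\frac1{2\sigma_t^2}\av{\norm{\bmu_{t-1}(x_t,x_0)-\mu_\theta(x_t)}^2}_{q(x_t\mid x_0)q(x_0)} .
\end{equation}

\subsection{Flow Maps}
We measure time by the signal level $s_t=(1-\lambda_t)/\lambda_t$, which increases during sampling, and use the rescaled state $y=x_t/\lambda_t=s_tx_0+\epsilon$. At level $s$, its density and the posterior mean of the data are
\begin{equation}
 p_s(y)=\av{\varphi(y-sx_0)}_{q(x_0)},\qquad
 m_s(y)=\frac{\av{x_0\,\varphi(y-sx_0)}_{q(x_0)}}{p_s(y)} .
\end{equation}
Differentiating under the expectation gives
\begin{equation}
 \nabla m_s(y)=s\,\mathrm{Cov}(x_0\mid y),\qquad \partial_sp_s+\Div(p_sm_s)=0 .
 \label{eq:basic}
\end{equation}
In these variables the flow matching ODE is $dy/ds=m_s(y)$. Its \emph{flow map} $\Phi^q_{s,s'}$ carries $p_s$ exactly to $p_{s'}$. The minimiser of $L^{\rm KL}_t$ is the Euler step $y\mapsto y+h\,m_{s_t}(y)$ with $h=s_{t-1}-s_t$. At $t=1$ it outputs $\hat x_0=m_{s_1}(y)$. A step has \emph{order} $r$ if it differs from $\Phi^q_{s,s+h}$ by $O(h^{r+1})$, so the Euler step has order one.

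\section{Hellinger Spread Objective}

For a step $2\le t\le T-1$, we define the relative step size $\eta_t$, the spread variance $\sigma_t^2$ and a modified input distribution $q'$ by
\begin{equation}
 \eta_t=\frac{s_{t-1}-s_t}{s_{t-1}+s_t},\qquad
 \sigma_t^2=\eta_t\lambda_{t-1}^2,\qquad
 q'(x_t\mid x_0)=\ndist{x_t}{(1-\lambda_t)x_0}{(1-\eta_t)\lambda_t^2I}.
\end{equation}
In the rescaled variables, a fraction $\eta_t$ of the unit noise variance is taken from the input and used as the spread. We compare the two spread distributions by the squared Hellinger distance, $1-\int\sqrt{\tilde q\,\tilde p_\theta}$. Both are Gaussians of variance $\sigma_t^2$, so the objective is
\begin{equation}
 L^{\rm H}_t(\theta)=\av{1-\exp\br{-\frac{\norm{\bmu_{t-1}(x_t,x_0)-\mu_\theta(x_t)}^2}{8\sigma_t^2}}}_{q'(x_t\mid x_0)q(x_0)} .
 \label{eq:hell}
\end{equation}
It uses the same regression target as $L_t^{\rm KL}$ and costs the same to evaluate.

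\subsection{What the Hellinger Objective Learns}

\begin{lemma}[Optimum]\label{lem:optimum}
Let $h=s_{t-1}-s_t$ and $\tau=(s_{t-1}+s_t)/2$. The objective \eqref{eq:hell} has a minimiser among measurable maps. For any minimiser $\mu$, write $y=x_t/\lambda_t$ and $y'=\mu(x_t)/\lambda_{t-1}$. For almost every $y$, the midpoint $(y+y')/2$ is a global maximiser of
\begin{equation}
 z\mapsto\Psi(z)-\frac{\norm{z-y}^2}{2\eta_t},\qquad
 \Psi(z)=\log\av{\exp\br{\tau z\cdot x_0-\tfrac12\tau^2\norm{x_0}^2}}_{q(x_0)} .
 \label{eq:prox}
\end{equation}
In particular, the step satisfies the implicit midpoint equation
\begin{equation}
 y'=y+h\,m_\tau\br{\frac{y+y'}2}.
 \label{eq:midpoint}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:optimum}. The exponential in \eqref{eq:hell} acts as a second Gaussian observation of $x_0$, located at the network's own prediction. Combined with the input, it is equivalent to a single observation at the midpoint of the step. This identity holds at every step size.

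\subsection{Second-Order Convergence to the Data Distribution}

Let $N\in\{2,3,\dots,\infty\}$ be the number of points in the support of $q(x_0)$, and put $K=\min\{d,\log 2N\}$.

\begin{theorem}[Second-order convergence]\label{thm:conv}
Let $T\ge3$, and let $s_{T-1},\dots,s_1$ be the geometric sequence from $1/(RT)$ to $T^2/R$. Let the first and last steps of the generator be the KL-optimal ones, and let every other step be a minimiser of $L_t^{\rm H}$. Then $\hat x_0$ can be coupled with $x_0\sim q(x_0)$ so that
\begin{equation}
 \av{\norm{\hat x_0-x_0}}\le R\,\varepsilon_T,\qquad
 P\br{\norm{\hat x_0-x_0}>R/T}\le\varepsilon_T,\qquad
 \varepsilon_T=C\,\frac{K(K+\log T)\log^3T}{T^2},
\end{equation}
where $C$ is a universal constant. The total variation distance between the laws of $\hat x_1$ and $x_1$ is also at most $\varepsilon_T$.
\end{theorem}

For example, take $N$ equally weighted training points that are more than $2R/T$ apart. The sample then lands within $R/T$ of any given one with probability $1/N\pm\varepsilon_T$, and $\varepsilon_T$ is bounded independently of the dimension.

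\paragraph{Proof sketch.}
In terms of its midpoint $z$, the step maps $z-\frac h2m_\tau(z)$ to $z+\frac h2m_\tau(z)$. We pull the two marginals back to $z$ along these two maps. The resulting densities differ only in the sign of $h$. Their first-order terms vanish and their second-order terms agree, so each step adds a third-order error in total variation. The function \eqref{eq:prox} need not be concave. However, $z$ is its unique global maximiser whenever the posterior at $z$ is sufficiently sub-Gaussian, which holds outside a set of very small probability. Appendix~\ref{app:conv} contains the details.

\paragraph{Remarks.}
Like the convergence theorem of \citet{source}, this is a statement about the exact optimum, and it says nothing about estimation error. For the KL objective, the spread variance only weights the terms of the loss. For the Hellinger objective it changes the optimum, which is what allows us to cancel the leading discretisation error.

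\section{Limits of Learning Flow Maps by Regression}

\subsection{One-Point Rules}
Consider a step from level $s$ to level $s'$, and a network with input $y$ and output $a\in\R^k$. Suppose that it is trained with a loss $\ell(a,y,x_0)$, on inputs drawn from a density $\kappa(y\mid x_0)$. A sufficiently flexible network minimises the loss separately at each $y$, so its output solves $\av{\kappa(y\mid x_0)\nabla_a\ell(a,y,x_0)}_{q(x_0)}=0$. We allow every equation of this form, whether or not it comes from a gradient.

\begin{definition}
A \emph{one-point rule with $k$ outputs} is a pair of Borel maps $V(a,y,x_0)\in\R^k$ and $G(a,y)\in\R^d$, where $a\in\R^k$. It is \emph{regular} on a family $\cQ$ of data distributions if, for every $y$, the maps $V$ and $\partial_aV$ are continuous in $(a,x_0)$, and for every $q\in\cQ$ the equation
\begin{equation}
 \av{V(a,y,x_0)}_{q(x_0)}=0
 \label{eq:rule}
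\end{equation}
has exactly one solution $a_q(y)$, at which its Jacobian in $a$ is invertible. The learned step is $y\mapsto G(a_q(y),y)$, and its error is
\begin{equation}
 \Err(q)=\av{\norm{G(a_q(y),y)-\Phi^q_{s,s'}(y)}}_{p_s(y)} .
\end{equation}
\end{definition}

The rule may depend on $s$, $s'$ and $\cQ$ in any way, and we assume no bounds on its derivatives. The definition covers flow matching with any weighting, the Hellinger objective for small steps, and extra heads that regress higher posterior moments \citep{meng}. It also covers targets and weights computed from the network's own output with a stopped gradient.

Several networks called in sequence, each at a point computed from earlier outputs, form a single rule. Their equations stack into a triangular system, which is regular if each rule is regular and everything is also $C^1$ in the inputs. In that case $k$ is the total number of outputs. The definition excludes losses that couple the values of one network at different inputs, losses that differentiate it in its input, and terms that involve several data points.

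\subsection{The Order Barrier}
For a data distribution $q^0$, let $\cQ_n(q^0)$ be the family of reweightings $q\propto(1+f)\,q^0$, where $f$ is a polynomial of degree at most $n$ with $|f|\le\frac12$ on the support of $q^0$.

\begin{theorem}[Order barrier]\label{thm:barrier}
Let $k\ge d\ge2$, $S=\lfloor k/d\rfloor$ and $s>0$. Suppose that no nonzero polynomial of degree at most $2S+1$ vanishes on the support of $q^0$, and let $\cQ=\cQ_{2S+1}(q^0)$. There are $c,C,h_0>0$, depending only on $q^0$, $s$ and $S$, such that the following hold for every step $s'=s+h$ with $0<h\le h_0$.
\begin{enumerate}
 \item[(i)] Every one-point rule with $k$ outputs that is regular on $\cQ$ has $\Err(q)\ge c\,h^{2S+1}$ for some $q\in\cQ$.
 \item[(ii)] Some one-point rule with $k$ outputs, which does not depend on $q^0$, is regular on $\cQ$ and has $\Err(q)\le C\,h^{2S+1}$ for all $q\in\cQ$. For $k=d$, the Hellinger objective gives such a rule.
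\end{enumerate}
\end{theorem}

The best achievable order is therefore exactly $2\lfloor k/d\rfloor$. The condition on $q^0$ holds for every distribution with a density, and for every sufficiently large training set in general position. The barrier is thus present near typical datasets.

\paragraph{Proof sketch.}
Equation \eqref{eq:rule} is linear in $q$. The output at $y$ is therefore unchanged by any reweighting of the data that satisfies $k$ linear constraints. We construct a space of reweightings of dimension $(S+1)d>k$, each of which moves the flow map. Along the trajectory, such a reweighting changes the velocity by $h^SP$, where $P$ is a vector-valued polynomial of degree at most $S$ in rescaled time. It also changes the first row of the velocity's Jacobian by $h^{S-1}P'$. If $P$ has nonzero mean, the endpoint moves at first order in the reweighting. Otherwise the two changes interact, and move it by a multiple of $h^{2S+1}\int\norm P^2$. The continuity equation constrains the trace of the Jacobian, so the second change is only available when $d\ge2$. For (ii), we write Gauss--Legendre collocation as a weighted regression. The proof is given in Appendix~\ref{app:barrier}.

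\paragraph{Remarks.}
The barrier concerns the accuracy of one step as an approximation of the flow map. It does not exclude cancellation between steps, or generators that reach the data by a different transport. A version at a fixed input holds for non-differentiable losses as well (end of Appendix~\ref{app:barrier}). For $S\ge2$, the rule in (ii) stops the gradient through its weights, and we do not know whether an ordinary loss can attain order $2S$.

\subsection{Exact Flow Maps}
Theorem~\ref{thm:barrier} is about small steps. The next result covers steps of any size, including those that start from pure noise.

\begin{theorem}[Exactness]\label{thm:exact}
Let $0\le s<s'<\infty$.
\begin{enumerate}
 \item[(i)] If $d=1$, there is a strictly convex loss with one output for which $\Err(q)=0$ for every $q$.
 \item[(ii)] If $d\ge2$, let $q^0$ be uniform on the unit ball. For every $k$ there is an $n$ such that every one-point rule with $k$ outputs that is regular on $\cQ_n(q^0)$ has $\Err(q)>0$ for some $q\in\cQ_n(q^0)$.
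\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. An exact rule would force each coordinate of the flow map to have a Hessian of rank at most $2k$ with respect to the data weights. We show that this rank is unbounded.

\section{Related Work}

The degenerate model and the per-step use of the spread divergence are due to \citet{source}. Their optimum is the Euler step, and their convergence theorem is qualitative and restricted to finite data. The loss closest to \eqref{eq:hell} is proximal matching \citep{fang24}, which also applies a Gaussian kernel to the residual and recovers a proximal operator as the kernel width tends to zero. \citet{fang25} use it to learn backward discretisations of the reverse SDE, so the idea of learning an implicit step with such a loss is theirs. Lemma~\ref{lem:optimum} shows that reducing the input noise makes the identification exact at a positive width, and it yields a symmetric step of the deterministic flow.

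For the Euler sampler, the total variation error is $\tilde O(d/T)$ \citep{lisharp}, and $d$ can be replaced by an intrinsic dimension \citep{liang}. Its order is one even for Gaussian data \citep{jiao}. Higher order is usually obtained by keeping the objective and combining several evaluations of the velocity \citep{liaccel,huang,lifaster}. The second-order bounds in these three works scale as $d^3/T^2$ or worse. Theorem~\ref{thm:conv} gives $\tilde O(K^2/T^2)$ with $K\le d$, using one evaluation per step and no memory, although those works also allow for estimation error. Our proof borrows the tracking of density ratios from \citet{lisharp}, and uses a discrete form of the covariance identity exploited by \citet{benton}.

That minimisers of an expected loss have convex level sets is a basic fact of elicitation theory \citep{osband,lambert}. The number of outputs needed to learn a statistic is its elicitation complexity \citep{frongillo}. In that language, Theorem~\ref{thm:exact} says that the flow map has infinite complexity among regular rules, and Theorem~\ref{thm:barrier} gives the exact order to which it can be approximated at finite complexity.

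An $S$-stage Runge--Kutta method has order at most $2S$, with equality for the Gauss methods \citep{butcher,hairer}. \citet{kacewicz} studied ODE solvers that use general linear functionals of an arbitrary vector field. Our rules may use any functionals of the data, and the vector field is tied to the data through \eqref{eq:basic}. This structure removes the barrier when $d=1$, so the classical bounds do not transfer directly. Finally, \citet{xun} bound the number of score queries that a sampler needs. Their oracle is fixed, whereas we optimise over what the network is trained to output.

\section{Conclusion}

A discrete-time objective can learn more than a discretisation of flow matching. With the Hellinger distance and a matched division of the noise, the spread objective learns the implicit midpoint step, and its generator converges at second order for all bounded data. For regression with $d$ outputs this order is the best possible. Each further $d$ outputs raise the attainable order by exactly two, and for $d\ge2$ no finite number of outputs gives the exact flow map. It remains to be seen how much of the gain survives estimation error in trained networks.

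\appendix

\section{Proof of Lemma~\ref{lem:optimum} (Optimum of the Hellinger Objective)}\label{app:optimum}

\begin{proof}
Write $s=s_t$, $\eta=\eta_t$ and $\delta=h/2$. Then $\tau=s+\delta$, $\eta=\delta/\tau$ and $1-\eta=s/\tau$. Parameterise the step by $y'=y+hu$. Since $\bmu_{t-1}(x_t,x_0)/\lambda_{t-1}=y+hx_0$, the exponent in \eqref{eq:hell} is $-\frac12\delta\tau\norm{u-x_0}^2$. Under $q'$, the input $y$ has conditional density proportional to $\exp(-\frac\tau{2s}\norm{y-sx_0}^2)$. With $z=y+\delta u=(y+y')/2$, expanding the squares gives
\begin{equation}
 -\frac\tau{2s}\norm{y-sx_0}^2-\frac{\delta\tau}2\norm{u-x_0}^2
 =\tau z\cdot x_0-\frac{\tau^2}2\norm{x_0}^2-\frac{\norm{z-y}^2}{2\eta}-\frac\tau{2s}\norm y^2 .
\end{equation}
Averaging over $x_0$, we find that $1-L_t^{\rm H}$ is a positive multiple of
\begin{equation}
 \int dy\,\exp\br{-\frac\tau{2s}\norm y^2}\exp\br{\Psi(z(y))-\frac{\norm{z(y)-y}^2}{2\eta}} .
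\end{equation}
The gradient $\nabla\Psi=\tau m_\tau$ is bounded. Hence \eqref{eq:prox} has a nonempty compact set of maximisers for each $y$, and the lexicographically smallest one is a measurable choice. A map therefore minimises $L_t^{\rm H}$ if and only if $z(y)$ maximises \eqref{eq:prox} for almost every $y$. At a maximiser, $\tau m_\tau(z)=(z-y)/\eta$, which is \eqref{eq:midpoint}.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv} (Second-Order Convergence)}\label{app:conv}

\textbf{Notation.} In this appendix $C$ denotes a universal constant that may change from line to line. Fix a level $\tau>0$ and let $z=\tau x_0+\epsilon$. We write $\av\cdot_z$ for expectation given $z$, $\av\cdot$ for the full expectation, and $\av{X;A}$ for the expectation of $X$ on the event $A$. Define
\begin{equation}
 \xi=\tau\br{x_0-m_\tau(z)},\qquad
 \Sigma=\av{\xi\xi^\top}_z=\tau\nabla m_\tau(z),\qquad
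 \Lambda=|\epsilon\cdot\xi|+\norm\xi^2 .
\end{equation}

\textbf{Overview.} Lemma~\ref{lem:tails} shows that $\Lambda$ has size $O(K)$, with exponential tails. Lemma~\ref{lem:step} bounds the error of one step in terms of $\tr\Sigma^2$. We then sum these terms and treat the first and last steps.

\begin{lemma}[Tails]\label{lem:tails}
At every level, $\av{e^{\Lambda/16}}\le e^K$. In particular, $\av{\tr\Sigma}=\av{\norm\xi^2}\le16K$.
\end{lemma}
\begin{proof}
Let $x_0'$ be a second, conditionally independent draw from the posterior given $z$, and put $W=\tau(x_0-x_0')$. The conditional mean of $W$ given $(x_0,\epsilon)$ is $\xi$. By Jensen's inequality, it suffices to prove the bound with $\Lambda$ replaced by $\Lambda'=|\epsilon\cdot W|+\norm W^2$.

\textbf{General data.} The vector $\epsilon'=\epsilon+W=z-\tau x_0'$ is standard Gaussian, and $\Lambda'\le\frac72\norm\epsilon^2+\frac52\norm{\epsilon'}^2$. By convexity, $\av{e^{\Lambda'/16}}\le\av{e^{3\norm\epsilon^2/8}}=2^d$.

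\textbf{Finite data.} Let the point $x^i$ have mass $q_i$ and posterior weight $w_i$. Given $x_0=x^i$, and with $W=\tau(x^i-x^j)$,
\begin{equation}
 w_j\le\sqrt{w_j/w_i}=\sqrt{q_j/q_i}\,\exp\br{-\tfrac12\epsilon\cdot W-\tfrac14\norm W^2}.
\end{equation}
Averaging over $\epsilon$, the pair $(i,j)$ contributes to $\av{e^{\Lambda'/16}}$ at most
\begin{equation}
 2\sqrt{q_iq_j}\,\exp\br{\br{\tfrac12(\tfrac9{16})^2+\tfrac1{16}-\tfrac14}\norm W^2}\le2\sqrt{q_iq_j}.
\end{equation}
The sum over all pairs is at most $2N$. The second claim of the lemma follows from the first by Jensen's inequality.
\end{proof}

For $M\ge K\ge1$, define the good set $\cG=\{z:\av{e^{\Lambda/16}}_z\le e^M\}$ and put $\beta=e^{(K-M)/2}$. By Markov's inequality, $P(\cG^c)\le\beta^2$. On $\cG$ we have $\tr\Sigma\le\av\Lambda_z\le16M$.

\begin{lemma}[One step]\label{lem:step}
Suppose that $\eta M\le1/128$. Let $\nu$ be the image of $p_{(1-\eta)\tau}$ under an optimal Hellinger step to level $(1+\eta)\tau$. Then
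\begin{equation}
 \TV\br{\nu,p_{(1+\eta)\tau}}\le C\eta^3M\br{K+\av{\tr\Sigma^2;\cG}}+C\beta .
\end{equation}
\end{lemma}
\begin{proof}
Let $F_\pm(z)=z\pm\eta\tau\,m_\tau(z)$, so that $\nabla F_\pm=I\pm\eta\Sigma$.

\textbf{Global optimality.} Let $z\in\cG$. By Jensen's inequality, $\av{\exp(\norm\xi^2/(16M))}_z\le e$. We claim that $\av{e^{v\cdot\xi}}_z\le e^{20M\norm v^2}$ for every $v\in\R^d$. If $16M\norm v^2\le1$, this follows from $e^x\le x+e^{x^2}$, $\av\xi_z=0$ and Jensen's inequality. Otherwise it follows from $v\cdot\xi\le4M\norm v^2+\norm\xi^2/(16M)$.

Now take $y=F_-(z)$. The value of \eqref{eq:prox} at $z+v$ minus its value at $z$ is
\begin{equation}
 \log\av{e^{v\cdot\xi}}_z-\frac{\norm v^2}{2\eta}<0\qquad\text{for }v\ne0 .
\end{equation}
So $z$ is the unique maximiser. Hence $F_-$ is injective on $\cG$, and its Jacobian determinant is positive there because $\eta\tr\Sigma\le\frac18$. By Lemma~\ref{lem:optimum}, the step sends $F_-(z)$ to $F_+(z)$ for almost every $z\in\cG$.

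\textbf{Pulling back.} Since $F_\pm(z)-(1\pm\eta)\tau x_0=\epsilon\mp\eta\xi$, we have
\begin{equation}
 p_{(1\pm\eta)\tau}(F_\pm(z))\det\nabla F_\pm(z)=p_\tau(z)A_\pm(z),\qquad A_\pm=B_\pm D_\pm,
\end{equation}
where
\begin{equation}
 B_\pm=\av{e^{\pm\eta U-\eta^2\norm\xi^2/2}}_z,\qquad
 D_\pm=e^{\mp\eta\tr\Sigma}\det(I\pm\eta\Sigma),\qquad
 U=\epsilon\cdot\xi+\tr\Sigma .
\end{equation}
The map $F_+$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\R^d$. It therefore carries $A_+p_\tau$ to $p_{(1+\eta)\tau}$. By the previous step, $\nu$ dominates the image under $F_+$ of $A_-p_\tau$ restricted to $\cG$. The two measures thus share a mass of at least $\av{\min(A_+,A_-);\cG}$. Since $\av{A_+}=1$,
\begin{equation}
 \TV\br{\nu,p_{(1+\eta)\tau}}\le\av{A_+;\cG^c}+\av{|A_+-A_-|;\cG}.
 \label{eq:tv}
\end{equation}

\textbf{The bad set.} Put $\bar\Lambda=\Lambda+\av\Lambda_z$. It dominates $|U|$, $\norm\xi^2$ and $\tr\Sigma$, and Lemma~\ref{lem:tails} with convexity gives $\av{e^{\bar\Lambda/32}}\le e^K$. Since $D_+\le1$, we get $\av{A_+^2}\le\av{e^{2\eta\bar\Lambda}}\le e^{64\eta K}\le2$. We also have $\av{\bar\Lambda^4}\le CK^4$. By the Cauchy--Schwarz inequality,
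\begin{equation}
 \av{A_+;\cG^c}\le C\beta,\qquad \av{\tr\Sigma^2;\cG^c}\le CK^2\beta .
 \label{eq:bad}
\end{equation}

\textbf{Cancellation.} The sum $\epsilon+\xi$ is a function of $z$, so $\av U_z=0$. Hence
\begin{equation}
 |B_+-B_-|=2\left|\av{\sinh(\eta U)\,e^{-\eta^2\norm\xi^2/2}-\eta U}_z\right|
 \le\eta^3\av{|U|^3e^{\eta|U|}+|U|\norm\xi^2}_z .
\end{equation}
Where $\bar\Lambda\le64M$, the integrand on the right, including the factor $\eta^3$, is at most $C\eta^3M(U^2+\norm\xi^2)$. Elsewhere it is at most $12e^{2\eta\bar\Lambda}\le12e^{-M}e^{\bar\Lambda/32}$, whose expectation is at most $12\beta^2$.

On $\cG$ we have $0<D_\pm\le1$ and $B_-\le e^{32\eta M}\le2$. For $0\le x\le\frac18$ we have $|\log\frac{1+x}{1-x}-2x|\le x^3$. Applying this to the eigenvalues of $\eta\Sigma$ gives
\begin{equation}
 |D_+-D_-|\le|\log D_+-\log D_-|\le\eta^3\tr\Sigma^3\le16\eta^3M\tr\Sigma^2 .
\end{equation}
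Together these bounds give
\begin{equation}
 \av{|A_+-A_-|;\cG}\le C\eta^3M\br{\av{U^2}+\av{\norm\xi^2}+\av{\tr\Sigma^2;\cG}}+C\beta .
 \label{eq:good}
\end{equation}

\textbf{Variance of $U$.} For fixed $x_0$, the vector $\xi$ is a smooth bounded function of $\epsilon$ with bounded derivatives and Jacobian $-\Sigma$. Thus $U=\epsilon\cdot\xi-\Div_\epsilon\xi$. Integrating by parts twice against the Gaussian density gives $\av{U^2}=\av{\norm\xi^2}+\av{\tr\Sigma^2}$. The lemma now follows from \eqref{eq:tv}, \eqref{eq:bad}, \eqref{eq:good}, Lemma~\ref{lem:tails} and $\eta^3MK^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{Setup.} The schedule has ratio $r=T^{3/(T-2)}$, so every Hellinger step has $\eta=(r-1)/(r+1)\le C(\log T)/T$. Take $M=K+6\log T$, so that $\beta=T^{-3}$.

If $\eta M>1/128$, then $T\le CM\log T$. Since also $M\le7K\log T$, we get $\varepsilon_T\ge1$ for a suitable constant in the theorem. All claims are then trivial, because $\hat x_0$ lies in the convex hull of the data. We therefore assume $\eta M\le1/128$.

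\textbf{Summing the covariances.} Let $g(\tau)=\av{\tr\Sigma}\in[0,16K]$, so that $g(\tau)/\tau^2$ is the minimum mean squared error of estimating $x_0$ at level $\tau$. Put $b=r^2-1$, and note that $1/T\le b\le5\eta$.

An observation at level $r\tau$ is a sufficient statistic for two observations with independent noise, at levels $\tau$ and $\sqrt b\,\tau$. Given the first, the best estimator of $x_0$ that is affine in the second has mean squared error $\tau^{-2}\tr[\Sigma(I+b\Sigma)^{-1}]$. On $\cG$ we have $b\tr\Sigma\le1$. Hence
\begin{equation}
 g(r\tau)-16Kb\le\frac{g(r\tau)}{r^2}\le\av{\tr\left[\Sigma(I+b\Sigma)^{-1}\right]}\le g(\tau)-\frac b2\av{\tr\Sigma^2;\cG}.
\end{equation}
The midpoints of the Hellinger steps form a geometric sequence with ratio $r$. Summing over them, the values of $g$ telescope, so the terms $\av{\tr\Sigma^2;\cG}$ add up to at most $32K/b+32KT\le64KT$. By Lemma~\ref{lem:step}, the one-step errors add up to at most $C\eta^3MKT+CT^{-2}$.

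\textbf{First step.} The first step produces the density $\varphi(y-s\av{x_0})$ with $s=1/(RT)$. Expand $\varphi(y-sx_0)$ to first order around $x_0=\av{x_0}$. The linear term averages to zero, and second derivatives of $\varphi$ in a unit direction have $L^1$ norm at most $\sqrt2$. The total variation distance to $p_s$ is therefore at most $s^2R^2=T^{-2}$.

Applying a map cannot increase total variation, so the errors of successive steps add. The law of $\hat x_1/\lambda_1$ is thus within $\varepsilon'=CKM(\log^3T)/T^2$ of $p_{s_1}$.

\textbf{Last step.} Couple $\hat x_1/\lambda_1$ with $z=s_1x_0+\epsilon$ so that they agree with probability at least $1-\varepsilon'$. When they agree, $\hat x_0=m_{s_1}(z)$, and in all cases $\norm{\hat x_0-x_0}\le R$. By Lemma~\ref{lem:tails}, $\av{\norm{m_{s_1}(z)-x_0}^2}\le16KR^2/T^4$. Hence
\begin{equation}
 \av{\norm{\hat x_0-x_0}}\le R\br{\varepsilon'+\frac{4\sqrt K}{T^2}},\qquad
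 P\br{\norm{\hat x_0-x_0}>\frac RT}\le\varepsilon'+\frac{16K}{T^2},
\end{equation}
which proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier} (Order Barrier)}\label{app:barrier}

\textbf{Notation.} Let $\cP$ be the space of polynomials on $\R^d$ of degree at most $n$. We take $n=2S+1$, except in Lemma~\ref{lem:average}, which holds for any $n$ and any step. Fix a Euclidean norm on $\cP$ that dominates the supremum over the support of $q^0$, and let $\ball_r$ be the open ball of radius $r$ in it. For $f\in\ball_{1/2}$, let $q_f\propto(1+f)q^0$ and write $\Phi(f)=\Phi^{q_f}_{s,s'}(y)$. For $g\in\cP$, put
\begin{equation}
 Z_g(\tau,z)=\av{g(x)\exp\br{\tau z\cdot x-\tfrac12\tau^2\norm x^2}}_{q^0(x)} .
\end{equation}
Constants, including those in $O(\cdot)$, depend only on $q^0$, $s$ and $S$.

\textbf{Overview.} Lemma~\ref{lem:perturb} constructs a space of reweightings of dimension $(S+1)d$ that all move the flow map. Lemma~\ref{lem:average} describes the reweightings that leave the network output unchanged, and lets us average over them. Combining the two gives a single data distribution on which the mean error is large.

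\begin{lemma}[Moving the flow map]\label{lem:perturb}
There are $c,h_0>0$ with the following property. For every $0<h\le h_0$, $\norm y\le1$ and $f\in\ball_{1/4}$, there is a linear map $P\mapsto g_P\in\cP$, defined on polynomials $P:[0,1]\to\R^d$ of degree at most $S$, such that $\int_0^1\norm P^2=1$ implies
\begin{equation}
 g_P\in\ball_{1/4}\qquad\text{and}\qquad\max_\pm\norm{\Phi(f\pm g_P)-\Phi(f)}\ge c\,h^{2S+1}.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Perturbed velocity.} Let $p$ and $m$ be the density and velocity for $q_f$, and let $y(\tau)$ be their trajectory with $y(s)=y$. For $g\in\cP$ put $\rho=Z_g/Z_{1+f}$ and $w=\nabla\rho/\tau$. If $g\in\ball_{1/4}$, then $|\rho|\le\frac13$. The density for $q_{f\pm g}$ is then a constant multiple of $(1\pm\rho)p$, and its velocity is
\begin{equation}
 \frac1\tau\nabla\log Z_{1+f\pm g}=m\pm\frac w{1\pm\rho}.
 \label{eq:pertv}
\end{equation}
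Comparing the continuity equations \eqref{eq:basic} for $q_f$ and $q_{f+g}$ gives
\begin{equation}
 \partial_\tau\rho+m\cdot\nabla\rho+\Div w+w\cdot\nabla\log p=0 .
 \label{eq:trace}
\end{equation}
All these functions are smooth in $(\tau,z)$ for $\tau\ge s$. Their derivatives are bounded on compact sets, uniformly in $f,g\in\ball_{1/4}$.

\textbf{Independent Taylor coefficients.} Let $H$ range over bases of the homogeneous harmonic polynomials of degrees $l=0,1,2$. Consider the linear functionals
\begin{equation}
 g\mapsto\frac{d^i}{d\tau^i}\Big[(H(\nabla)\rho)(\tau,y(\tau))\Big]_{\tau=s},
 \qquad 0\le i\le S\ \text{ if }l\le1,\qquad 0\le i\le S-1\ \text{ if }l=2 .
 \label{eq:jets}
\end{equation}
Differentiating the exponential in $Z_g$ with respect to $z_j$ multiplies it by $\tau x_j$. Differentiating it along the trajectory multiplies it by $-\tau\norm x^2$ plus an affine function of $x$. Each functional therefore has the form $g\mapsto Z_{gQ}(s,y)$, where $Q\in\cP$ has top-degree part a nonzero multiple of $H(x)\norm x^{2i}$.

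The polynomials $H(x)\norm x^{2i}$ are linearly independent, by uniqueness of the decomposition into harmonic polynomials. Hence so are the polynomials $Q$. By the assumption on $q^0$, the pairing $(g,Q)\mapsto Z_{gQ}(s,y)$ is an inner product on $\cP$. The functionals \eqref{eq:jets} are therefore linearly independent. They depend continuously on $(f,y)$ in the compact set $\norm f\le\frac14$, $\norm y\le1$, so they have a uniformly bounded linear right inverse.

We may thus prescribe, along the trajectory, the Taylor polynomials at $\tau=s$ of $\rho$ and $w$ to order $S$, and that of the traceless part of the symmetric matrix $\nabla w$ to order $S-1$.

\textbf{Choice of $g_P$.} Since $d\ge2$, we can define
\begin{equation}
 \Gamma(v)=ve_1^\top+e_1v^\top-v_1\br{e_1e_1^\top+e_2e_2^\top},\qquad v\in\R^d .
\end{equation}
This matrix is symmetric and traceless, and $\Gamma(v)e_1=v$. With $u=(\tau-s)/h$, we prescribe the three Taylor polynomials to be $0$, $\gamma h^SP(u)$ and $\gamma h^{S-1}\Gamma(P'(u))$. For $h\le1$, their coefficients in powers of $\tau-s$ are $O(\gamma)$. We can therefore fix $\gamma>0$, independent of $h$, so that $g_P\in\ball_{1/4}$.

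Write $\rho_0$, $w_0$ and $B$ for the values of $\rho$, $w$ and $\nabla w$ along $y(\tau)$. On $[s,s+h]$ we have $\dot\rho_0=O(h^S)$ and $w_0=O(h^S)$, so \eqref{eq:trace} gives $\tr B=O(h^S)$. Hence
\begin{equation}
 \rho_0=O(h^{S+1}),\qquad w_0=\gamma h^SP(u)+O(h^{S+1}),\qquad B=\gamma h^{S-1}\Gamma(P'(u))+O(h^S).
 \label{eq:prescribed}
\end{equation}

\textbf{Perturbed trajectories.} Let $y(\tau)+\Delta_\pm(\tau)$ be the trajectories for $q_{f\pm g_P}$, with $\Delta_\pm(s)=0$. By \eqref{eq:pertv} and \eqref{eq:prescribed}, $\dot\Delta_\pm=O(\norm{\Delta_\pm}+h^S)$, so Gr\"onwall's inequality gives $\Delta_\pm=O(h^{S+1})$. On these trajectories we therefore have $\rho=O(h^{S+1})$ and $w=w_0+B\Delta_\pm+O(h^{2S+2})=O(h^S)$. With $A=\nabla m_\tau(y(\tau))$, it follows that
\begin{equation}
 \dot\Delta_\pm=A\Delta_\pm\pm\br{w_0+B\Delta_\pm}+O(h^{2S+1}).
 \label{eq:delta}
\end{equation}
Let $\bar P(u)=\int_0^uP$. Integrating \eqref{eq:delta} gives
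\begin{equation}
 \Delta_\pm=\pm\gamma h^{S+1}\bar P(u)+O(h^{S+2}).
 \label{eq:first}
\end{equation}
Adding the two equations in \eqref{eq:delta} cancels $w_0$. The sum $\zeta=\Delta_++\Delta_-$ thus satisfies $\dot\zeta=A\zeta+2\gamma^2h^{2S}\Gamma(P')\bar P+O(h^{2S+1})$. Now $e_1\cdot\Gamma(P')\bar P=P'\cdot\bar P$, and integration by parts gives $\int_0^1P'\cdot\bar P=P(1)\cdot\bar P(1)-1$. Hence
\begin{equation}
 e_1\cdot\zeta(s+h)=2\gamma^2h^{2S+1}\br{P(1)\cdot\bar P(1)-1}+O(h^{2S+2}).
 \label{eq:second}
\end{equation}
Expanding $P$ in Legendre polynomials shows that $\norm{P(1)}\le S+1$. If $\norm{\bar P(1)}\ge1/(2S+2)$, the lemma follows from \eqref{eq:first}. Otherwise $|P(1)\cdot\bar P(1)|\le\frac12$, and it follows from \eqref{eq:second}.
\end{proof}

\begin{lemma}[Averaging over level sets]\label{lem:average}
Fix $y$ and a rule with $k$ outputs that is regular on $\cQ_n(q^0)$, and write $a(f)=a_{q_f}(y)$. For each $f\in\ball_{1/4}$ there are an orthogonal projection $\Pi_f$ onto a subspace of $\cP$ of codimension at most $k$, and a polynomial $J_f$ on $\cP$ of degree at most $\dim\cP$ with $J_f(0)=1$, such that the following hold. For all $v\in\ball_{1/4}$, we have $a(f+\Pi_fv)=a(f)$. For every Borel function $E\ge0$,
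\begin{equation}
 \int_{\ball_{1/4}}df\int_{\ball_{1/4}}dv\,E(f+\Pi_fv)\,|J_f(v)|\le\mathrm{vol}(\ball_{1/4})\int_{\ball_{1/2}}df\,E(f).
 \label{eq:average}
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Level sets.} For $q=q_f$, equation \eqref{eq:rule} reads $F(a)+M(a)f=0$, where $F(a)=\av V_{q^0}$ and $M(a)f=\av{fV}_{q^0}$ are $C^1$ in $a$. By uniqueness and the implicit function theorem, $a(f)$ is $C^1$ on $\ball_{1/2}$. Let $\Pi_f$ be the orthogonal projection onto $\ker M(a(f))$.

For $f,v\in\ball_{1/4}$, the vector $a(f)$ also solves the equation at $T_v(f)=f+\Pi_fv$. By uniqueness, $a(T_v(f))=a(f)$. Hence $f=T_v(f)-\Pi_{T_v(f)}v$, so $T_v$ is injective.

\textbf{Change of variables.} Partition $\ball_{1/4}$ into finitely many Borel pieces, according to the lexicographically first set of rows of $M(a(f))$ that is a basis of its row space. On the open set where these rows are independent, the projection onto their common kernel is $C^1$ in $f$, and on the piece it equals $\Pi_f$. So on each piece $T_v$ is the restriction of a $C^1$ map.

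Let $J_f(v)$ be the Jacobian determinant of that map at $f$. The Jacobian matrix is the identity plus a term linear in $v$, so $J_f$ is a polynomial as stated. Since $T_v$ is injective with values in $\ball_{1/2}$, the area formula gives $\int_{\ball_{1/4}}df\,E(T_v(f))|J_f(v)|\le\int_{\ball_{1/2}}E$. Integrating over $v$ gives \eqref{eq:average}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
\textbf{Reduction to polynomials.} Fix $\norm y\le1$. Let $\hat\Phi(f)$ be the Taylor polynomial of $\Phi(f)$ in $h$ of order $2S+1$, so that $\Phi-\hat\Phi=O(h^{2S+2})$ uniformly on $\ball_{1/2}$.

Along a trajectory, the derivative of the posterior mean of a polynomial $Q(x)$ is its posterior covariance with $(y(\tau)+\tau m)\cdot x-\tau\norm x^2$. By induction, each coefficient of $\hat\Phi$ is a polynomial in finitely many posterior moments at $(s,y)$. Each such moment is an affine function of $f$ divided by the affine function $D(f)=Z_{1+f}(s,y)/Z_1(s,y)\in[\frac12,\frac32]$. Hence $D^j\hat\Phi$ is a polynomial in $f$ of degree at most $j$, for some $j$ that depends only on $S$.

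\textbf{Lower bound.} Let $E(f)=\Vert\hat\Phi(f)-G(a(f),y)\Vert$. For $f\in\ball_{1/4}$, define
\begin{equation}
 X_f(v)=D(f+\Pi_fv)^j\br{\hat\Phi(f+\Pi_fv)-G(a(f),y)} .
\end{equation}
This is a polynomial in $v$ of degree at most $j$. By Lemma~\ref{lem:average}, $\norm{X_f(v)}\le2^jE(f+\Pi_fv)$ on $\ball_{1/4}$.

The polynomials $P$ of Lemma~\ref{lem:perturb} form a space of dimension $(S+1)d>k$. So some $P$ with $\int\norm P^2=1$ has $\Pi_fg_P=g_P$. Evaluating $X_f$ at $v=0$ and $v=\pm g_P$ shows that $\sup_{\ball_{1/4}}\norm{X_f}\ge c\,h^{2S+1}$ for small $h$.

For polynomials $X$ and $J$ of bounded degree we have $\int_{\ball_{1/4}}\norm X|J|\ge c\,\sup_{\ball_{1/4}}\norm X\,\sup_{\ball_{1/4}}|J|$. Indeed, the left side is continuous and positive on the compact set where both suprema equal one. Since $J_f(0)=1$, the inner integral in \eqref{eq:average} is at least $c\,h^{2S+1}$ for every $f$. Therefore $\int_{\ball_{1/2}}E\ge c\,h^{2S+1}$, with $c$ independent of the rule.

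For small $h$, the same bound holds with $\Phi$ in place of $\hat\Phi$. We integrate it over $\norm y\le1$, where $p_s(y)$ is bounded below uniformly in $f$. The map $(f,y)\mapsto a_{q_f}(y)$ has a Borel graph and is therefore Borel. Fubini's theorem then gives $\int_{\ball_{1/2}}df\,\Err(q_f)\ge c\,h^{2S+1}$, which proves (i).

\textbf{Upper bound.} Let $(\alpha_{ij},b_i,c_i)$ be the coefficients of the $S$-stage Gauss--Legendre method. For any smooth ODE, the Taylor expansions in $h$ of its step and of the exact solution agree through order $2S$ (\citealp{butcher}; \citealp[Section~II.7]{hairer}). Take outputs $a=(u_1,\dots,u_S)\in\R^{Sd}$, put $\tau_i=s+c_ih$ and $z_i=y+h\sum_j\alpha_{ij}u_j$, and define
\begin{equation}
 V_i(a,y,x_0)=\varphi(z_i-\tau_ix_0)\,(u_i-x_0),\qquad G(a,y)=y+h\sum_ib_iu_i .
\end{equation}
Any remaining outputs are set to zero by trivial equations. This rule is a weighted least-squares regression onto $x_0$, with the gradient stopped in the weights.

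Equation \eqref{eq:rule} becomes $p_{\tau_i}(z_i)\br{u_i-m_{\tau_i}(z_i)}=0$, which is the system of stage equations of the method. By \eqref{eq:basic}, $m_\tau$ is $\tau R^2$-Lipschitz. For small $h$, the map $a\mapsto(m_{\tau_i}(z_i))_i$ is therefore a contraction with constant at most $\frac12$, so the rule is regular.

The derivatives of $m_\tau(z)$ are posterior cumulants, so they grow at most polynomially in $\norm z$, uniformly over $\cQ$. By implicit differentiation, the derivatives of order $2S+1$ in $h$ of both the learned step and the flow map grow at most polynomially in $\norm y$. Taylor's theorem and the Gaussian tails of $p_s$ give $\Err(q)\le Ch^{2S+1}$.

For $S=1$ the method is the implicit midpoint rule. By Appendix~\ref{app:optimum}, the gradient in $u$ of the Hellinger loss at input $y$ is a smooth positive multiple of $u-m_\tau(y+hu/2)$. It therefore defines a regular rule with the same solution. This proves (ii).
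\end{proof}

\textbf{Non-differentiable losses.} Fix $\norm y\le1$. Consider any integrable loss with $k$ outputs whose minimiser $a(f)$ is unique and continuous in $f$. Take $f=0$ in Lemma~\ref{lem:perturb}. The unit sphere of polynomials $P$ has dimension $(S+1)d-1\ge k$, so the Borsuk--Ulam theorem gives a $P$ with $a(g_P)=a(-g_P)$. This common minimiser also minimises the average of the two unnormalised losses, so it equals $a(0)$. Any read-out therefore has error at least $\frac c2h^{2S+1}$ at $y$ for one of $q^0$, $q_{g_P}$ and $q_{-g_P}$.

\section{Proof of Theorem~\ref{thm:exact} (Exact Flow Maps)}\label{app:exact}

\begin{proof}
\textbf{Dimension one.} We use a smoothed form of quantile regression \citep{koenker}. Let $F$ be the standard Gaussian distribution function, and take $V(a,y,x_0)=F(a-s'x_0)-F(y-sx_0)$ and $G(a,y)=a$. Since $V$ is strictly increasing in $a$, the function $V/\varphi(y-sx_0)$ is the derivative of a strictly convex loss. Equation \eqref{eq:rule} reads $\int_{-\infty}^ap_{s'}=\int_{-\infty}^yp_s$. By \eqref{eq:basic}, $\int_{-\infty}^{y(\tau)}p_\tau$ is constant along trajectories, so the unique solution is $a=\Phi^q_{s,s'}(y)$.

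\textbf{Exactness bounds the rank.} Let $d\ge2$, and keep the notation of Appendix~\ref{app:barrier}, with $n$ to be chosen. Suppose that $\Err(q_f)=0$ for all $f\in\ball_{1/2}$. For almost every $y$, the function $E(f)=\norm{\Phi(f)-G(a(f),y)}$ then vanishes almost everywhere. Each $J_f$ is a nonzero polynomial and $\Phi$ is continuous. So \eqref{eq:average} shows that, for almost every $f\in\ball_{1/4}$, the map $v\mapsto\Phi(f+\Pi_fv)$ is constant on $\ball_{1/4}$.

At such a point, the Hessian of $e_1\cdot\Phi$ in $f$ vanishes as a quadratic form on a subspace of codimension at most $k$. Its rank is therefore at most $2k$. The Hessian is continuous in $(f,y)$, so the same bound holds at $f=0$, $y=0$.

\textbf{The Hessian at the origin.} For $q^0$ the velocity is odd and equivariant under rotations. The trajectory from $y=0$ therefore stays at $0$, where $\nabla m_\tau=\alpha(\tau)I$ and the second derivatives of $m_\tau$ vanish. Write $\av\cdot_\tau$ for the posterior at $0$, which is proportional to $e^{-\tau^2\norm x^2/2}q^0(x)$. For polynomials $g_1,g_2$ in one variable, let
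\begin{equation}
 g(x)=x_2\,g_1(\norm x^2)+x_1x_2\,g_2(\norm x^2),
\end{equation}
where $x_1$ and $x_2$ now denote coordinates of $x$.

The velocity for $q_{\gamma g}$ is $m+\gamma w/(1+\gamma\rho)$, where $\rho$ is the posterior mean of $g$ and $w$ is the posterior covariance of $g$ and $x$. By symmetry, at the origin
\begin{equation}
 \rho=0,\qquad w=\omega_1(\tau)\,e_2,\qquad\nabla w=\omega_2(\tau)\br{e_1e_2^\top+e_2e_1^\top},
\end{equation}
with $\omega_1=\av{x_2^2g_1}_\tau$ and $\omega_2=\tau\av{x_1^2x_2^2g_2}_\tau$. The trajectory is thus $\gamma\Delta_1+\gamma^2\Delta_2+O(\gamma^3)$, where $\dot\Delta_1=\alpha\Delta_1+w$ and $\dot\Delta_2=\alpha\Delta_2+(\nabla w)\Delta_1$. Solving these equations, half the Hessian of $e_1\cdot\Phi$ in the direction $g$ is
\begin{equation}
 b(g_1,g_2)=\int_s^{s'}d\tau\,\omega_2(\tau)\,U(\tau),\qquad
 U(\tau)=\int_s^\tau d\sigma\,\omega_1(\sigma)\exp\br{\int_\sigma^{s'}\alpha}.
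\end{equation}

\textbf{The rank is unbounded.} Let $g_1\ne0$. Up to a positive factor, $\omega_1(\tau)$ is the Laplace transform at $\tau^2/2$ of a nonzero function on $[0,1]$. It cannot vanish on an interval, so $U$ is not identically zero.

Suppose that $b(g_1,g_2)=0$ for every $g_2$. By the density of polynomials, the function
\begin{equation}
 r\mapsto\int_s^{s'}d\tau\,\frac{\tau\,U(\tau)}{Z_1(\tau,0)}\,e^{-\tau^2r/2}
\end{equation}
then vanishes on $[0,1]$. Uniqueness of Laplace transforms gives $U\equiv0$, which is a contradiction.

The map $g_1\mapsto b(g_1,\cdot)$ is therefore injective. We can thus choose $(k+1)$-dimensional spaces of polynomials $g_1$ and $g_2$ on which the bilinear form $b$ is nondegenerate. Take $n$ large enough that $\cP$ contains all the corresponding $g$. The Hessian at $f=0$, $y=0$ then has rank at least $2k+2$, which contradicts the bound $2k$ and proves (ii).
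\end{proof}

\end{document}
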